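\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\calU}{\mathcal U}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Sharp Equivalence Thresholds for Rational Inattention\\ with Hidden Characteristics}
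\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.35in}

\begin{abstract}
\citet{engh2025} reduces a finite rational-inattention problem with uncertain states and uncertain choice characteristics to a weighted logit, after confining the agent to label-neutral policies. This paper allows all policies and determines when the reduction survives. Let $\lambda>0$ and $\eta\in(0,1]$ be the cost parameters, and let $\Omega$ be the largest difference-in-differences of a utility function that varies with the characteristic. The weighted-logit policy is the unique optimum for every menu and every full-support prior if and only if $\eta\geq\frac12(1-e^{-\Omega/(2\lambda)})$. For a given prior and menu composition, it is optimal at every menu size if and only if it satisfies a hypercontractive inequality. Otherwise every large-menu limit of optimal choice is a mixture of weighted logits that no single logit in $u/\lambda$ reproduces. For each sufficiently large menu, the value of $\eta$ above which the reduction holds for all preferences is also found in closed form.
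\end{abstract}

\section{Introduction}

An insurance portal lists a hundred plans, half of them generous and half of them thin. A shopper does not know which plans are which, and she does not know whether she will need generous coverage. The order of the list carries no information, so one might expect her search to treat all positions alike. She could instead look mostly at the top of the list when her risk is high and mostly at the bottom when it is low. Whether this asymmetry pays depends on how information is priced. The answer determines which choice probabilities an economist should expect to see.

\citet{engh2025} proposes a model of such a shopper. Characteristics $x$ with frequencies $\phi$ are hidden behind $J$ labels. The agent pays $\eta\lambda$ per unit of information that her chosen label carries about the assignment and the state $\theta$. She also pays $(1-\eta)\lambda$ per unit of dependence between the assignment and the state given that label. Engh's equivalence theorem reduces this problem to a concave program whose solution is the weighted logit
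\begin{align}\label{eq:logit}
P(x\mid\theta)
=
\frac{\phi(x)^\eta P_X(x)^{1-\eta}e^{u(x,\theta)/\lambda}}
{\sum_{y}\phi(y)^\eta P_X(y)^{1-\eta}e^{u(y,\theta)/\lambda}}
\end{align}
where $u$ is utility and $P_X$ is the unconditional law of the chosen characteristic. The theorem applies to policies that obey three restrictions: they are invariant to relabeling, they leave the label independent of the state, and they reveal nothing extra about unchosen labels. Engh motivates the first by symmetrization and the other two by the uselessness of payoff-irrelevant information.

These restrictions can bind. A label that reveals the state leaves no dependence for the second charge to price, so the agent can profit from reserving different labels for different states. Engh's theorem is correct for the restricted class, but it does not tell us what an unrestricted agent does. This paper answers that question. Throughout, characteristics and states are finite, priors have full support, utility varies with the characteristic, and $\eta\in(0,1]$.

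The main result, Theorem~\ref{th:main}, replaces all three restrictions by one condition on primitives. Measure the stakes in matching characteristics to states by
\begin{align}\label{eq:stakes}
\Omega
=
\max_{x,y,\theta,\theta'}
\bigl[u(x,\theta)-u(y,\theta)-u(x,\theta')+u(y,\theta')\bigr]
\end{align}
The weighted-logit policy is the unique unrestricted optimum for every menu and prior if and only if
\begin{align}\label{eq:threshold}
\eta\geq\frac12\left(1-e^{-\Omega/(2\lambda)}\right)
\end{align}
Under this condition the three restrictions are consequences of optimization. If it is violated, there are a menu and a prior for which no optimal policy generates \eqref{eq:logit}.

Theorem~\ref{th:large} fixes the prior and the composition $\phi$ and lets the number of labels grow. The weighted logit is optimal at all menu sizes exactly when its joint law satisfies a hypercontractive inequality. In every case the value converges, with error $O(1/J)$, to that of a problem in which the agent first buys a signal about the state and then follows a weighted logit. The correction can be large. In Engh's insurance example with $\eta=1/3$ and $e^{1/\lambda}=4$, formula \eqref{eq:logit} predicts a mistake one time in five. As the two contracts are replicated, the unrestricted agent's mistake rate tends to one in fifteen.

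Theorem~\ref{th:menu} fixes the menu and lets preferences and priors vary. Each menu has a threshold for $\eta$ above which the reduction always holds and below which it can break down. The threshold is always less than $1/2$, and it exceeds $0.45$ once there are three labels. If the rarest characteristic has $k$ copies and $J$ exceeds an absolute constant, the threshold is exactly
\begin{align}\label{eq:menu-formula}
\frac{\ell(J)}{\ell(J)+\ell(J-k)}
\qquad\text{where}\qquad
\ell(j)=j\log\frac{j}{j-1}
\end{align}

The setting belongs to the literature on Shannon rational inattention \citep{sims2003,matejka2015,caplin2019}. The model, the reduced problem, and the weighted logit are from \citet{engh2025}, which is the closest work. \citet{engh2026} treats the standard Shannon model, the case $\eta=0$ of the reduced problem, on general choice sets. I know of no earlier analysis of the unrestricted label problem. Several tools are borrowed. Concavification is used as in \citet{kamenica2011} and \citet{caplin2019}. The cost has the form of the Lagrangian for relaxed Wyner common information \citep{sula2019}. The inequality in Theorem~\ref{th:large} is the entropic form of hypercontractivity \citep{ahlswede1976,carlen2009,nair2014}. Verifying such an inequality through the contraction theorem of \citet{birkhoff1957} is an idea found in \citet{gautier2020}. What is new here is the link between these tools and optimal label policies, the resulting necessary and sufficient conditions, and the sharp finite-menu inequality behind \eqref{eq:menu-formula}.

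Section~\ref{sec:model} sets out the unrestricted problem. Section~\ref{sec:solution} solves it for large menus and proves the main theorem, and Section~\ref{sec:fixed} turns to a fixed menu.

\section{Model}\label{sec:model}

\subsection{The primitive and reduced problems}

The sets $X$ and $\Theta$ are finite and $|X|\geq2$. A menu $n$ has $n_x\geq1$ copies of each characteristic. Its size is $J=\sum_xn_x$ and its composition is $\phi=n/J$. The vector $\bd\xi=(\xi_1,\ldots,\xi_J)$ has the uniform law $\rho$ on arrangements of the menu. It is independent of $\theta$, whose prior $\mu$ has full support. Assume $\lambda>0$, $\eta\in(0,1]$, and $u(x,\theta)\neq u(y,\theta)$ for some $x,y,\theta$. Logarithms are natural.

A \emph{policy} is any joint law $\PP$ of a label $a\in\{1,\ldots,J\}$ and $(\bd\xi,\theta)$ under which $(\bd\xi,\theta)\sim\rho\otimes\mu$. The chosen characteristic is $\xi=\xi_a$, and the policy \emph{induces} the law of $(\xi,\theta)$. The payoff is
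\begin{align}\label{eq:primitive}
\calU(\PP)
=
\E[u(\xi,\theta)]
-\eta\lambda I(a;(\bd\xi,\theta))
-(1-\eta)\lambda I(\bd\xi;\theta\mid a)
\end{align}
Let $W(n)$ be its maximum over all policies, which exists by continuity and compactness.

For $R\in\Delta(X\times\Theta)$ with marginals $R_X$ and $R_\Theta$, define
\begin{align}\label{eq:F}
F(R)
=
\E_R[u]-\eta\lambda\KL(R\Vert\phi\otimes\mu)-(1-\eta)\lambda I_R(\xi;\theta)
\end{align}
The reduced problem is $V=\max\{F(P):P_\Theta=\mu\}$. The \emph{lift} of $R$ to label $a$ is
\begin{align*}
R^{[a]}(\bd x,\theta)=\rho(\bd x)\frac{R(x_a,\theta)}{\phi(x_a)}
\end{align*}
It gives $(\xi_a,\theta)$ the law $R$ and arranges the rest of the menu uniformly. When $P_\Theta=\mu$, the \emph{canonical policy} of $P$ is $\PP_P(a,\bd x,\theta)=P^{[a]}(\bd x,\theta)/J$.

I use two results of \citet{engh2025}. By Theorem 1 there, the policies that satisfy the three restrictions are the canonical ones, and $\PP_P$ induces $P$ and has payoff $F(P)$. Hence $W(n)\geq V$. By Theorem 5 and Proposition 6 there, the reduced problem has a unique solution $P^*$, and $P^*$ is the only strictly positive law with state marginal $\mu$ that satisfies \eqref{eq:logit}.

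Say that equivalence \emph{holds} if $\PP_{P^*}$ is the unique maximizer of \eqref{eq:primitive}. Say that it \emph{breaks down} if $W(n)>V$ and no maximizer induces $P^*$. A breakdown is therefore visible in choice data.

Replacing $u$ by $u/\lambda$ reduces everything to $\lambda=1$. The rest of this section and all proofs use that normalization.

\subsection{Why symmetrization is not enough}

Independence of $\bd\xi$ and $\theta$ allows the information cost to be written as
\begin{align*}
(2\eta-1)I(a;(\bd\xi,\theta))
+(1-\eta)\bigl[I(a;\bd\xi\mid\theta)+I(a;\theta\mid\bd\xi)\bigr]
\end{align*}
Each information term is convex in the policy. Averaging over relabelings thus does no harm when $\eta\geq1/2$. For smaller $\eta$ the first coefficient is negative and that argument is unavailable. I evaluate policies one label at a time instead.

Given a policy, let $\pi$ be the law of $a$. When $\pi(a)>0$, let $Q_a$ be the conditional law of $(\bd\xi,\theta)$ and let $R_a$ be the conditional law of $(\xi,\theta)$. Sums involving these laws run over labels with $\pi(a)>0$. Note that $\sum_a\pi(a)R_{a,\Theta}=\mu$.

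\begin{lemma}[Accounting by label]\label{lem:labels}
Every policy satisfies
\begin{align}\label{eq:labels}
\calU(\PP)=\sum_a\pi(a)\bigl[F(R_a)-\Sigma_a\bigr]
\qquad
\eta\KL(Q_a\Vert R_a^{[a]})\leq\Sigma_a\leq\KL(Q_a\Vert R_a^{[a]})
\end{align}
for some numbers $\Sigma_a$. If $Q_a=(P^*)^{[a]}$ whenever $\pi(a)>0$, then $\PP=\PP_{P^*}$.
\end{lemma}

\begin{proof}
All lifts to $a$ have the same conditional law given $(\xi_a,\theta)$. The chain rule therefore gives, for every $R$,
\begin{align}\label{eq:chain}
\KL(Q_a\Vert R^{[a]})=\KL(R_a\Vert R)+\KL(Q_a\Vert R_a^{[a]})
\end{align}
Take $R=\phi\otimes\mu$, whose lift is $\rho\otimes\mu$, and use $I_{Q_a}(\bd\xi;\theta)=I_{R_a}(\xi;\theta)+I_{Q_a}(\bd\xi;\theta\mid\xi_a)$. This gives the identity with
\begin{align*}
\Sigma_a=\eta\KL(Q_a\Vert R_a^{[a]})+(1-\eta)I_{Q_a}(\bd\xi;\theta\mid\xi_a)
\end{align*}
The divergence here exceeds the conditional information by the expected divergence of $Q_a(\bd x\mid x_a)$ from $\rho(\bd x\mid x_a)$. Both bounds follow.

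Under the last hypothesis, the constraint $(\bd\xi,\theta)\sim\rho\otimes\mu$ says that $\sum_a\pi(a)g(x_a,\theta)=1$ for every $(\bd x,\theta)$, where $g=P^*/(\phi\otimes\mu)$. If $g$ did not depend on $x$, then $P^*=\phi\otimes\mu$, and \eqref{eq:logit} would make $u$ independent of $x$. So $g(x,\theta)\neq g(y,\theta)$ for some $x,y,\theta$. For labels $a\neq b$, take an arrangement with $(x_a,x_b)=(x,y)$ and exchange the two entries. Subtracting the two constraints gives $\pi(a)=\pi(b)$.
\end{proof}

\subsection{Stationary laws}

For a strictly positive matrix $\kappa$ on $X\times\Theta$, put
\begin{align*}
\Gamma_\kappa(R)
=
\sum_{x,\theta}R(x,\theta)\log
\frac{R(x,\theta)}{\kappa(x,\theta)R_X(x)^{1-\eta}R_\Theta(\theta)^{1-\eta}}
\end{align*}
Two choices of $\kappa$ matter. For $c:\Theta\to\R$, the matrix $\kappa_c=e^{u-c}(\phi\otimes\mu)^\eta$ gives $\Gamma_{\kappa_c}(R)=\E_R[c]-F(R)$. For a strictly positive law $P$, the matrix $P/(P_X\otimes P_\Theta)^{1-\eta}$ gives
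\begin{align}\label{eq:G}
G_P(R)
=
\KL(R\Vert P)-(1-\eta)\bigl[\KL(R_X\Vert P_X)+\KL(R_\Theta\Vert P_\Theta)\bigr]
\end{align}
The two matrices coincide when $P=P^*$ and $c=c^*$ is the logarithm of the denominator in \eqref{eq:logit}. Thus
\begin{align}\label{eq:FG}
F(R)=\E_R[c^*]-G_{P^*}(R)
\qquad
V=\E_\mu[c^*]
\end{align}

\begin{lemma}[First-order condition]\label{lem:foc}
Every minimizer $R$ of $\Gamma_\kappa$ on $\Delta(X\times\Theta)$ is strictly positive and satisfies
\begin{align*}
R=e^{\Gamma_\kappa(R)}\,\kappa\,(R_X\otimes R_\Theta)^{1-\eta}
\end{align*}
In particular, if the minimum is zero, then $\Gamma_\kappa=G_R$.
\end{lemma}

\begin{proof}
If $R$ has an empty cell, it has an empty cell whose row and column are not both empty. Mixing in mass $\varepsilon$ at that cell changes $\Gamma_\kappa$ by $b\varepsilon\log\varepsilon+O(\varepsilon)$ with $b\in\{\eta,1\}$. This is negative for small $\varepsilon$. So $R$ is interior, and the Lagrange condition makes the logarithm in the definition of $\Gamma_\kappa$ constant across cells. That constant is $\Gamma_\kappa(R)$.
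\end{proof}

\section{Solution and Implications}\label{sec:solution}

\subsection{The reduced form of a large menu}

A \emph{split} is a finite family of weights $\omega_s>0$ and laws $P_s\in\Delta(X\times\Theta)$ with $\sum_s\omega_sP_{s,\Theta}=\mu$. Let
\begin{align}\label{eq:split}
\overline V=\max_{\text{splits}}\sum_s\omega_sF(P_s)
\end{align}
If $P_s$ has state marginal $\nu_s$, then $F(P_s)$ is the reduced objective at prior $\nu_s$ minus $\eta\lambda\KL(\nu_s\Vert\mu)$. So \eqref{eq:split} describes an agent who buys a signal $s$ at cost $\eta\lambda I(s;\theta)$ and then solves the reduced problem at her posterior.

\begin{theorem}[Large menus]\label{th:large}
Fix $u,\mu,\lambda,\eta$ and a strictly positive rational composition $\phi$. Consider all menus $n=J\phi$.
\begin{enumerate}
\item There is a constant $C$, independent of $J$, such that $\overline V-C/J\leq W(n)\leq\overline V$.
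\item The policy $\PP_{P^*}$ is optimal for all these menus if and only if
\begin{align}\label{eq:hc}
(1-\eta)\bigl[\KL(R_X\Vert P^*_X)+\KL(R_\Theta\Vert\mu)\bigr]\leq\KL(R\Vert P^*)
\qquad\text{for all }R\in\Delta(X\times\Theta)
\end{align}
\item Every limit point, as $J\to\infty$, of laws induced by optimal policies equals $\sum_s\omega_sP_s$ for an optimal split. Each $P_s$ satisfies \eqref{eq:logit}.
\item If \eqref{eq:hc} is violated, no such limit point has the form $\alpha(x)\beta(\theta)e^{u(x,\theta)/\lambda}$, and equivalence breaks down for all sufficiently large $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
The convex hull of the compact set $\{(R_\Theta,F(R))\}$ is compact, so the maximum in \eqref{eq:split} is attained. The upper boundary of this hull is concave and has an affine support at the interior point $\mu$. Hence there is $c$ with $\E_\mu[c]=\overline V$ and $\Gamma:=\Gamma_{\kappa_c}\geq0$. A split is optimal exactly when all its laws are zeros of $\Gamma$. By Lemma~\ref{lem:foc}, each zero $P$ is strictly positive and satisfies
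\begin{align}\label{eq:contact}
P=\kappa_c\,(P_X\otimes P_\Theta)^{1-\eta}
\qquad
\Gamma(R)=G_P(R)\leq\KL(R\Vert P)
\end{align}
The first equation implies \eqref{eq:logit}. Lemma~\ref{lem:labels} gives, for every policy,
\begin{align}\label{eq:gap}
\overline V-\calU(\PP)=\sum_a\pi(a)\bigl[\Gamma(R_a)+\Sigma_a\bigr]\geq0
\end{align}

\emph{Part (i).} The upper bound is \eqref{eq:gap}. For the lower bound, fix an optimal split with $b$ components. Enlarging $C$ if necessary, assume $J\geq b$. Divide the labels into $b$ groups of sizes $J_s\geq\lfloor J/b\rfloor$, and let $s(a)$ be the group of label $a$. Define a probability measure $\mathbb M$ and a function $Z$ by
\begin{align*}
\mathbb M(a,\bd x,\theta)=\frac{\omega_{s(a)}}{J_{s(a)}}P_{s(a)}^{[a]}(\bd x,\theta)
\qquad
Z(\bd x,\theta)=\sum_a\frac{\omega_{s(a)}}{J_{s(a)}}
\frac{P_{s(a)}(x_a,\theta)}{\phi(x_a)\mu(\theta)}
\end{align*}
The marginal of $\mathbb M$ on $(\bd\xi,\theta)$ has density $Z$ with respect to $\rho\otimes\mu$. Thus $\PP=\mathbb M/Z$ is a policy. By \eqref{eq:labels}, \eqref{eq:chain}, \eqref{eq:contact}, and \eqref{eq:gap},
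\begin{align*}
\overline V-\calU(\PP)
\leq\sum_a\pi(a)\KL(Q_a\Vert P_{s(a)}^{[a]})
\leq\KL(\PP\Vert\mathbb M)
=\E[Z-1-\log Z]
\leq\E\frac{(Z-1)^2}{Z}
\end{align*}
The function $Z$ has mean one in every state and is bounded below by a positive constant independent of $J$. For any functions $h_a$ on $X$, the covariance formula for sampling without replacement gives
\begin{align}\label{eq:variance}
\Var_\rho\Bigl(\sum_ah_a(\xi_a)\Bigr)
=\frac{J}{J-1}\sum_a\Var_\phi(h_a)-\frac1{J-1}\Var_\phi\Bigl(\sum_ah_a\Bigr)
\end{align}
Each summand of $Z$ is $O(1/J)$. Hence $\E(Z-1)^2=O(1/J)$, as required.

\emph{Part (ii).} By part (i) and $W(n)\geq V$, it suffices to show that $\overline V=V$ exactly when $G_{P^*}\geq0$. By \eqref{eq:FG}, a split has value $V-\sum_s\omega_sG_{P^*}(P_s)$. This proves one direction. Conversely, suppose $G_{P^*}(R)<0$. For small $\varepsilon$, put weight $\varepsilon$ on $R$ and weight $1-\varepsilon$ on $R'=(P^*-\varepsilon R)/(1-\varepsilon)$. Since $G_{P^*}(R')=O(\varepsilon^2)$, this split is worth more than $V$.

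\emph{Part (iii).} An optimal policy defines a probability measure $\sum_a\pi(a)\delta_{R_a}$ on $\Delta(X\times\Theta)$ whose mean is the induced law. By part (i) and \eqref{eq:gap}, its integral of $\Gamma$ tends to zero. Every weak limit point of these measures is therefore carried by the compact set $\{\Gamma=0\}$. The mean of such a limit lies in the convex hull of that set and has state marginal $\mu$. Compactness lets us extract a weak limit along any subsequence, which proves the claim.

\emph{Part (iv).} Here $\overline V>V$, and necessarily $\eta<1$. Take a limit point $\sum_s\omega_sP_s$ and write $p_s,\nu_s$ for the marginals of $P_s$. If the limit point has the stated form, \eqref{eq:contact} shows that
\begin{align*}
\sum_s\omega_sp_s(x)^{1-\eta}\nu_s(\theta)^{1-\eta}
\end{align*}
is a function of $x$ times a function of $\theta$. Multiply by $\kappa_c(x,\theta')$ and sum over $x$. By \eqref{eq:contact}, $\sum_x\kappa_c(x,\theta')p_s(x)^{1-\eta}=\nu_s(\theta')^\eta$. So the matrix
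\begin{align*}
\Psi(\theta',\theta)=\sum_s\omega_s\nu_s(\theta')^\eta\nu_s(\theta)^{1-\eta}
\end{align*}
has rank one. Its diagonal is $\mu$, and hence $\Psi(\theta',\theta)\Psi(\theta,\theta')=\mu(\theta)\mu(\theta')$. H\"older's inequality gives $\Psi(\theta',\theta)\leq\mu(\theta')^\eta\mu(\theta)^{1-\eta}$, so it must hold with equality for every pair of states. This makes $\nu_s(\theta)/\mu(\theta)$ independent of $\theta$. Then every $\nu_s$ equals $\mu$ and $\overline V\leq V$, a contradiction.

Since $P^*$ does have the stated form, it is induced by an optimal policy for at most finitely many $J$. Also $W(n)>V$ for large $J$ by part (i).
\end{proof}

Condition \eqref{eq:hc} involves only $\eta$ and the predicted law of characteristics and states. It can be checked without working on the set of arrangements, whose size grows exponentially in $J$. When it is violated, part (iv) shows that re-estimating $\phi$ or adding characteristic intercepts to $u/\lambda$ cannot repair the limiting choice rule.

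\subsection{The equivalence threshold}

To turn \eqref{eq:hc} into a condition on primitives, I use two tests for the sign of $G_P$. Away from the boundary case, the first is an entropic version of Theorem 4.2 in \citet{gautier2020}. The boundary requires a known strict form of Birkhoff's inequality; see \citet{cohen2023} for a refinement of this kind. The second is the usual correlation obstruction to hypercontractivity \citep{ahlswede1976}. Proofs are included for completeness.

\begin{lemma}[Two tests]\label{lem:tests}
Let $P$ be a strictly positive law of the form $\alpha(x)\beta(\theta)e^{u(x,\theta)}$, and let $\tau=\tanh(\Omega/4)$.
\begin{enumerate}
\item If $(1-\eta)\tau\leq\eta$, then $G_P(R)>0$ for every $R\neq P$.
\item If a function of $x$ and a function of $\theta$ have correlation $\varrho$ under $P$, and $(1-\eta)\varrho>\eta$, then $G_P$ takes a negative value.
\end{enumerate}
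\end{lemma}

\begin{proof}
Write $\osc$ for maximum minus minimum. I first show that every $h:X\to(0,\infty)$ satisfies
\begin{align}\label{eq:birkhoff}
\osc\log\E_P[h\mid\theta]\leq\tau\osc\log h
\end{align}
with strict inequality if $\tau>0$ and $h$ is not constant.

Put $d=\osc\log h$, $y=e^{\Omega/2}$, and $z=e^{d/2}$. Fix two states and take expectations under $P(\cdot\mid\theta')$. Let $g$ be proportional to $P(\cdot\mid\theta)/P(\cdot\mid\theta')$, so that $\osc\log g\leq\Omega$. After rescaling, $g=1+(y^2-1)g_0$ and $h=1+(z^2-1)h_0$ with $g_0,h_0\in[0,1]$. For $b=\min\{\E g_0,\E h_0\}$ we have $\Cov(g_0,h_0)\leq b(1-b)$. By Cauchy--Schwarz,
\begin{align*}
\E g\,\E h\geq(1-b+y^2b)(1-b+z^2b)\geq b(1-b)(y+z)^2
\end{align*}
Therefore
\begin{align*}
\frac{\E_P[h\mid\theta]}{\E_P[h\mid\theta']}
=\frac{\E[gh]}{\E g\,\E h}
\leq1+\frac{(y^2-1)(z^2-1)}{(y+z)^2}
=\left(\frac{1+yz}{y+z}\right)^2
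\end{align*}
The logarithm of the last expression is zero at $d=0$. Its derivative in $d$ is $(y^2-1)/[y^2+1+y(z+1/z)]$. This is at most $(y-1)/(y+1)=\tau$, strictly so when $y,z>1$. That proves \eqref{eq:birkhoff}. The same holds with $x$ and $\theta$ interchanged.

For part (i), let $R$ minimize $G_P$, and put $g_X=R_X/P_X$ and $g_\Theta=R_\Theta/P_\Theta$. Lemma~\ref{lem:foc} gives $R\propto P\,g_X^{1-\eta}g_\Theta^{1-\eta}$. Taking marginals,
\begin{align*}
g_\Theta^\eta\propto\E_P[g_X^{1-\eta}\mid\theta]
\qquad
g_X^\eta\propto\E_P[g_\Theta^{1-\eta}\mid x]
\end{align*}
By \eqref{eq:birkhoff}, $\osc\log g_\Theta\leq\osc\log g_X$, and the reverse inequality holds too. If $g_X$ were not constant, the first inequality would be strict. This follows from the strict case of \eqref{eq:birkhoff} when $(1-\eta)\tau>0$, and from $\eta>0$ otherwise. So both functions are constant and $R=P$. Since $G_P(P)=0$, part (i) follows.

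For part (ii), standardize the two functions $h(x)$ and $h'(\theta)$ to mean zero and variance one. Set $R=P\,(1+\varepsilon h+\varepsilon h')$. Then $\KL(R\Vert P)=\varepsilon^2(1+\varrho)+O(\varepsilon^3)$. The density $R_X/P_X$ is $1+\varepsilon(h+\E_P[h'\mid x])$. The term in parentheses has covariance $1+\varrho$ with $h$, so its variance is at least $(1+\varrho)^2$. The state marginal is treated in the same way. Thus
\begin{align*}
G_P(R)\leq\varepsilon^2(1+\varrho)\bigl[\eta-(1-\eta)\varrho\bigr]+O(\varepsilon^3)
\end{align*}
which is negative for small $\varepsilon>0$.
\end{proof}

\begin{theorem}[Unrestricted equivalence]\label{th:main}
Fix a utility $u$ that varies with the characteristic, $\lambda>0$, and $\eta\in(0,1]$. Define $\Omega$ by \eqref{eq:stakes}.
\begin{enumerate}
\item If $\eta\geq\frac12(1-e^{-\Omega/(2\lambda)})$, then for every menu and every full-support prior, $\PP_{P^*}$ is the unique optimum among all policies.
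\item If $\eta<\frac12(1-e^{-\Omega/(2\lambda)})$, then there are a full-support prior and a strictly positive rational composition $\phi$ such that equivalence breaks down on every sufficiently large menu with composition $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\lambda=1$ the threshold equals $\tau/(1+\tau)$. The hypothesis of part (i) is thus $(1-\eta)\tau\leq\eta$. By \eqref{eq:labels} and \eqref{eq:FG}, every policy satisfies
\begin{align*}
\calU(\PP)\leq V-\sum_a\pi(a)\bigl[G_{P^*}(R_a)+\eta\KL(Q_a\Vert R_a^{[a]})\bigr]
\end{align*}
By Lemma~\ref{lem:tests}(i), each bracket is positive unless $Q_a=(P^*)^{[a]}$, in which case it is zero. The canonical policy earns $V$, and Lemma~\ref{lem:labels} shows that no other policy does.

For part (ii), $\Omega>0$ and $(1-\eta)\tau>\eta$. Choose $x,y,\theta,\theta'$ attaining \eqref{eq:stakes}. The corresponding $2\times2$ block of $e^u$ has the same cross-ratio $e^\Omega$ as
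\begin{align*}
\frac14\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix}
\end{align*}
so its rows and columns can be rescaled to produce this matrix. Multiply all other rows and columns by $\varepsilon>0$ and normalize. The result is a strictly positive law $P=\alpha\beta e^u$. As $\varepsilon\to0$, the correlation $\varrho$ between the indicators of $x$ and of $\theta$ tends to $\tau$. Fix $\varepsilon$ with $(1-\eta)\varrho>\eta$ and set
\begin{align*}
\mu=P_\Theta
\qquad
\phi\propto\bigl(\alpha P_X^{\eta-1}\bigr)^{1/\eta}
\end{align*}
Then $P$ satisfies \eqref{eq:logit}, so it is the reduced optimum. That optimum is unique and hence continuous in $\phi$. We can therefore move $\phi$ to a nearby rational point while keeping $(1-\eta)\varrho>\eta$. By Lemma~\ref{lem:tests}(ii), \eqref{eq:hc} is violated, and Theorem~\ref{th:large}(iv) applies.
\end{proof}

The threshold depends only on the interaction between characteristics and states. Quality differences common to all states do not affect it. When $\Omega/\lambda$ is small the threshold is about $\Omega/(4\lambda)$, so the weighted logit remains valid far below the range $\eta\geq1/2$ covered by symmetrization. As the stakes grow the threshold rises to $1/2$, and no smaller constant works for all problems.

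\subsection{The insurance example with many contracts}

In the example of \citet[Section 2.7]{engh2025}, coverage and risk are each high or low, both risks are equally likely, and a match is worth one. Code this as $X=\Theta=\{-1,1\}$ and $u=(1+x\theta)/2$, so $\Omega=2$. Let the menu contain $J/2$ contracts of each kind. The reduced problem gives match odds $e^{1/\lambda}$ for all $\eta$ and $J$. For this law, \eqref{eq:hc} is the two-point inequality of \citet{bonami1970}, whose entropic form is analyzed by \citet{friedgut2015}.

\begin{proposition}[Replicated contracts]\label{prop:insurance}
If $\eta\geq\frac12(1-e^{-1/\lambda})$, the optimal match odds are $e^{1/\lambda}$ for every even $J$. If $0<\eta<\frac12(1-e^{-1/\lambda})$, then as $J\to\infty$ they converge to $e^{1/\lambda}\cosh(2h^*)$, where $h^*$ is the unique positive root of
\begin{align}\label{eq:root}
\tanh\frac{\eta h}{1-\eta}=\tanh\frac1{2\lambda}\,\tanh h
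\end{align}
In the second case $\liminf_J J[\overline V-W(n)]>0$, so the rate in Theorem~\ref{th:large}(i) cannot be improved.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{th:main}. Consider the second case. After normalization, utility is $bx\theta$ up to a constant, where $b=1/(2\lambda)$. Reversing both signs preserves $F$, so $\overline V=\max_RF(R)$ and we may take $c$ constant. By Lemma~\ref{lem:foc}, a maximizer has the form $R\propto e^{bx\theta+hx+h'\theta}$ with $R_X^{1-\eta}\propto e^{hx}$ and $R_\Theta^{1-\eta}\propto e^{h'\theta}$. Computing its marginals gives
\begin{align*}
h=\psi(h')
\qquad
h'=\psi(h)
\qquad
\psi(h)=\frac{1-\eta}{\eta}\artanh(\tanh b\,\tanh h)
\end{align*}
Since $\psi$ is increasing, $h=h'$. It is also odd and bounded, and its derivative is proportional to $1/(\cosh2b+\cosh2h)$ and exceeds one at zero. Its fixed points are therefore $0$ and $\pm h^*$.

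The point $0$ gives $P^*$, under which $x$ and $\theta$ have correlation $\tanh b$. Lemma~\ref{lem:tests}(ii) and Theorem~\ref{th:large} give $F(P^*)<\overline V$. Hence the maximizers are the two laws $R_\pm$ given by $\pm h^*$. Each has match odds $e^{2b}\cosh(2h^*)$, and convergence follows from Theorem~\ref{th:large}(iii). The proof of that part also shows that $\sum_a\pi(a)\delta_{R_a}\to\frac12(\delta_{R_+}+\delta_{R_-})$ along optimal policies, because only equal weights give a uniform state marginal.

For the rate, take an optimal policy and put $Z=4\sum_a\pi(a)R_a(\xi_a,\theta)$. Then $Z\leq4$ and $Z$ has mean one in each state. By \eqref{eq:labels}, \eqref{eq:gap}, and convexity of relative entropy,
\begin{align*}
\overline V-W(n)
\geq\eta\sum_a\pi(a)\KL(Q_a\Vert R_a^{[a]})
\geq\eta\,\E[Z-1-\log Z]
\geq\frac\eta8\E(Z-1)^2
\end{align*}
Define a seminorm by $\|R\|^2=16\,\E_\mu[\Var_\phi R(\cdot,\theta)]$. Equation \eqref{eq:variance} and Cauchy--Schwarz give
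\begin{align*}
(J-1)\E(Z-1)^2
\geq\Bigl(\sum_a\pi(a)\|R_a\|\Bigr)^2-\Bigl\|\sum_a\pi(a)R_a\Bigr\|^2
\longrightarrow\frac14\|R_+-R_-\|^2
\end{align*}
where the limit uses $\|R_+\|=\|R_-\|$. It is positive because $R_+$ and $R_-$ have different marginals on $X$.
\end{proof}

At $\eta=1/3$ and $e^{1/\lambda}=4$, equation \eqref{eq:root} gives $\cosh h^*=3/2$. The limiting match odds are then $14$, against $4$ in the reduced problem. Below the threshold, adding copies of existing contracts can thus change behavior and raise welfare even though $\phi$ stays the same.

\section{Equivalence on a Fixed Menu}\label{sec:fixed}

On a finite menu it is costly to favor a group of labels, because the group may happen to be short of the desired characteristic. This section measures that cost. Put
\begin{align*}
k=\min_xn_x
\qquad
m=J-k
\qquad
f=\frac kJ
\qquad
\gamma=\frac{k}{2mJ}
\qquad
\gamma_*=\frac{\ell(m)}{\ell(J)}-1
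\end{align*}
where $\gamma_*$ is defined for $J\geq3$. Note that $m\geq J/2$. All $O(\cdot)$ and $o(\cdot)$ terms in $J$ are uniform over menus and policies. From the series
\begin{align}\label{eq:series}
\ell(j)=j\log\frac j{j-1}=\sum_{i\geq0}\frac{j^{-i}}{i+1}
\qquad(j>1)
\end{align}
we obtain $\gamma_*=\gamma(1+O(1/J))$. In particular, $\gamma_*/f=O(1/J)$.

\subsection{The cost of favoring labels}

Let $\bar q$ be the uniform law on labels. For another law $q$, write
\begin{align*}
K(q)=\KL(q\Vert\bar q)
\qquad
\chi^2(q)=J\|q-\bar q\|_2^2
\end{align*}
Jensen's inequality gives $K\leq\log(1+\chi^2)\leq\chi^2$.

Behavior in one state is a joint law $\mathbb Q$ of $(a,\bd\xi)$ with $\bd\xi\sim\rho$. Let $q$ and $p$ be the laws of $a$ and $\xi$ under $\mathbb Q$, and define
\begin{align}\label{eq:single}
s=\E_{\mathbb Q}\log\frac{\mathbb Q(a,\bd\xi)\,\phi(\xi)}{q(a)\rho(\bd\xi)p(\xi)}
\qquad
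i=I_{\mathbb Q}(a;\xi)
\qquad
r=\min_x\frac{p(x)}{\phi(x)}\in[0,1]
\end{align}
The number $s$ is the excess of $I_{\mathbb Q}(a;\bd\xi)$ over its canonical value $\KL(p\Vert\phi)$.

\begin{lemma}[One state]\label{lem:single}
For every menu, $s\geq i$ and
\begin{align}\label{eq:crude}
s\geq\gamma(1-r)^2\chi^2(q)
\end{align}
If $J$ exceeds an absolute constant, then also
\begin{align}\label{eq:sharp}
s\geq\gamma_*(1-30r)K(q)+J^{-3/4}\,i
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: marking $k$ copies.} Let $x_0$ attain the minimum defining $r$. Mark $k$ of its copies before the menu is arranged, and let $M$ be the set of labels they receive. This is a uniform $k$-subset. For a vector $v$ with zero sum, put $Y_v=(J/m)\sum_{a\in M}v_a$. Expanding powers gives $\E Y_v=0$ and
\begin{align}\label{eq:moments}
\E Y_v^2=\frac{kJ}{m(J-1)}\sum_av_a^2
\qquad
\E Y_v^3=\frac{kJ^2(m-k)}{m^2(J-1)(J-2)}\sum_av_a^3
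\end{align}
except that $\E Y_v^3=0$ when $J=2$.

Let $q_x$ be the law of $a$ given $\xi=x$, with $q_x=q$ if $p(x)=0$. The divergence of $\mathbb Q$ from the probability measure $q(a)\rho(\bd x)p(x_a)/\phi(x_a)$ is $s$. Its divergence from the probability measure $q_{x_a}(a)\rho(\bd x)p(x_a)/\phi(x_a)$ is $s-i$. In particular $s\geq i$. Passing to marginals on $\bd\xi$ gives $s\geq\E[-\log Z]$ and $s-i\geq\E[-\log Z']$, where
\begin{align*}
Z=\sum_aq(a)\frac{p(\xi_a)}{\phi(\xi_a)}
\qquad
Z'=\sum_aq_{\xi_a}(a)\frac{p(\xi_a)}{\phi(\xi_a)}
\end{align*}
Given $M$, the $a$th summand of $Z'$ equals $rq_{x_0}(a)$ if $a\in M$. Otherwise it has mean $[Jq(a)-krq_{x_0}(a)]/m$. With $Y=Y_{q-\bar q}$ and $Y'=Y_{q_{x_0}-\bar q}$, summation gives $\E[Z'\mid M]=1-Y+rY'$. In the same way, $\E[Z\mid M]=1-(1-r)Y$. By Jensen's inequality,
\begin{align}\label{eq:two-bounds}
s\geq\E[-\log(1-(1-r)Y)]
\qquad
s\geq i+\E[-\log(1-Y+rY')]
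\end{align}

\emph{Step 2: proof of \eqref{eq:crude}.} For $y\leq1$ we have $-\log(1-y)\geq y+y^2/2+y^3/3$. Suppose $J\geq3$. Since $q(a)-\bar q(a)\geq-1/J$ and $0\leq(m-k)/m\leq(J-2)/(J-1)$, equation \eqref{eq:moments} gives $\E Y^3\geq-\E Y^2/(J-1)$. The first bound in \eqref{eq:two-bounds} yields
\begin{align*}
s\geq(1-r)^2\frac{k\chi^2(q)}{2m(J-1)}\left(1-\frac2{3(J-1)}\right)
\geq\gamma(1-r)^2\chi^2(q)
\end{align*}
For $J=2$ the cubic term vanishes and the conclusion is immediate.

\emph{Step 3: reduction to nearly flat label laws.} Put $\epsilon=J^{-3/4}$ and let $J$ be large. Suppose $\chi^2(q)\geq(1+2\epsilon)K(q)$. Combine $s\geq i$ and \eqref{eq:crude} with weights $\epsilon$ and $1-\epsilon$. Since $(1-\epsilon)(1+2\epsilon)\gamma\geq\gamma_*$, this proves \eqref{eq:sharp}.

Assume from now on that $\chi^2(q)<(1+2\epsilon)K(q)$. The inequality $\log(1+y)\leq y/\sqrt{1+y}$ for $y\geq0$ gives $\chi^2(q)=O(\epsilon)$. With $w_a=Jq(a)$,
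\begin{align*}
\sum_aw_a(w_a-1-\log w_a)=J\bigl[\chi^2(q)-K(q)\bigr]=O(J\epsilon^2)=o(1)
\end{align*}
The summand is continuous and nonnegative, vanishes only at $0$ and $1$, and tends to infinity with $w_a$. So every $w_a$ is within $o(1)$ of $0$ or $1$. Also $|Y|\leq2\sqrt{\chi^2(q)}=o(1)$ for every $M$.

Put $\Phi(q)=\E[-\log(1-Y)]$. By convexity, $\E Y'=0$, and the second bound in \eqref{eq:two-bounds},
\begin{align*}
s\geq i+\Phi(q)-r\,\E\frac{YY'}{1-Y}
\geq i+\Phi(q)-10r\,\E Y^2-\frac r8\E(Y'-Y)^2
\end{align*}
The last step uses $1-Y\geq1/2$ and $2|YY'|\leq10Y^2+(Y'-Y)^2/8$. By \eqref{eq:moments}, $\E Y^2\leq3\gamma_*K(q)$ and $\E(Y'-Y)^2\leq4f\|q_{x_0}-q\|_2^2$. Pinsker's inequality gives $\|q_{x_0}-q\|_2^2\leq\frac12\|q_{x_0}-q\|_1^2\leq\KL(q_{x_0}\Vert q)$, and $rf\KL(q_{x_0}\Vert q)\leq i$ because $rf\leq p(x_0)$. Hence
\begin{align*}
s\geq\frac i2+\Phi(q)-30r\gamma_*K(q)
\end{align*}
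It remains to prove $\Phi(q)\geq\gamma_*K(q)$.

\emph{Step 4: comparison with a flat law.} Let $N=\{a:w_a<1/2\}$ and $z=|N|$. Then $z\leq4J\chi^2(q)=o(J)$. Let $q^0$ be uniform outside $N$, and put $v=q-q^0$, $\sigma=q(N)$, and $Y^0=Y_{q^0-\bar q}$. Both $Y^0$ and $Y=Y^0+Y_v$ are $o(1)$. By Taylor's theorem,
\begin{align*}
\Phi(q)\geq\Phi(q^0)+\E\frac{Y_v}{1-Y^0}+\bigl(\tfrac12-o(1)\bigr)\E Y_v^2
\end{align*}
If $z=0$, the middle term and $\sigma$ are both zero. If $z>0$, then $Y^0$ depends only on $|M\cap N|$. Conditioning $Y_v$ on this number averages $v$ within $N$ and within its complement, which turns $v$ into $-(\sigma J/z)(q^0-\bar q)$. As $\chi^2(q^0)=z/(J-z)$, the middle term equals
\begin{align*}
-\frac{\sigma J}{z}\E\frac{(Y^0)^2}{1-Y^0}=-(2+o(1))\gamma\sigma
\end{align*}
In both cases,
\begin{align*}
\Phi(q)\geq\Phi(q^0)-(2+o(1))\gamma\sigma+(1-o(1))\gamma J\|v\|_2^2
\end{align*}
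On $N$ we have $\log w_a\leq-3$. Outside $N$, both $Jq(a)$ and $Jq^0(a)$ are $1+o(1)$, so $q(a)\log[q(a)/q^0(a)]\leq v_a+(\frac12+o(1))Jv_a^2$. These $v_a$ sum to $-\sigma\leq0$. Thus
\begin{align*}
K(q)\leq K(q^0)-3\sigma+\bigl(\tfrac12+o(1)\bigr)J\|v\|_2^2
\end{align*}
For large $J$, the last two displays give $\Phi(q)-\gamma_*K(q)\geq\Phi(q^0)-\gamma_*K(q^0)$.

\emph{Step 5: flat laws.} Delete the labels in $N$ one at a time. Let $b_j$ be the number of unmarked labels left when $j$ labels remain. Then $b_J=m$, $\E b_j=mj/J$, and $b_j\geq m-z\geq2$. Since $1-Y^0=Jb_{J-z}/[m(J-z)]$ and $K(q^0)=\log[J/(J-z)]$,
\begin{align*}
\Phi(q^0)+K(q^0)=\E\log\frac m{b_{J-z}}=\sum_{j=J-z+1}^J\frac{\E\,\ell(b_j)}{j}
\qquad
K(q^0)=\sum_{j=J-z+1}^J\frac{\ell(j)}j
\end{align*}
The first sum uses the fact that the next deleted label is unmarked with conditional probability $b_j/j$. By \eqref{eq:series}, both $\ell$ and $y\mapsto\log\ell(e^y)$ are convex. These two properties give, in turn,
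\begin{align*}
\frac{\E\,\ell(b_j)}{\ell(j)}\geq\frac{\ell(mj/J)}{\ell(j)}\geq\frac{\ell(m)}{\ell(J)}=1+\gamma_*
\end{align*}
So $\Phi(q^0)\geq\gamma_*K(q^0)$, which completes the proof.
\end{proof}

The bounds are weak when $r$ is large, as they must be: an agent who ignores the arrangement can favor any label for free. But two states with large $r$ choose overlapping characteristics. The next proof shows that this overlap makes it costly for them to favor different labels.

\subsection{The menu threshold}

\begin{theorem}[Fixed menus]\label{th:menu}
Each menu $n$ has a threshold $\eta^*(n)\in[\frac13,\frac12)$ with the following properties for every $\lambda>0$.
\begin{enumerate}
\item If $\eta^*(n)<\eta\leq1$, equivalence holds for every finite state set, every full-support prior, and every utility that varies with the characteristic.
\item If $0<\eta<\eta^*(n)$, equivalence breaks down for some such state set, prior, and utility.
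\item If $J\geq3$, then
\begin{align*}
\eta^*(n)\geq\frac{\ell(J)}{\ell(J)+\ell(J-k)}>0.45
\end{align*}
There is an absolute constant $J_0$ such that the first inequality is an equality for every menu with $J\geq J_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the excess cost of a policy.} Let a policy induce $P$. Write $s_\theta$ and $r_\theta$ for the quantities in \eqref{eq:single} conditional on $\theta$, and set
\begin{align*}
T=I(a;\theta)
\qquad
S=\E_\mu[s_\theta]
\qquad
S'=I((a,\bd\xi);\theta\mid\xi)
\qquad
A=T+S
\qquad
D=S+S'
\end{align*}
The chain rule gives $A=\sum_a\pi(a)\KL(Q_a\Vert P^{[a]})$ and
\begin{align*}
I(a;(\bd\xi,\theta))=\KL(P\Vert\phi\otimes\mu)+A
\qquad
I(\bd\xi;\theta\mid a)=I_P(\xi;\theta)+S'-T
\end{align*}
Consequently
\begin{align}\label{eq:excess}
F(P)-\calU(\PP)=(1-\eta)D-(1-2\eta)A
\end{align}
Let $\delta$ be the infimum of $D/A$ over all finite state sets, full-support priors, and policies with $A>0$. It depends only on the menu. Steps 3 and 4 show that $0<\delta\leq1/2$. Define
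\begin{align*}
\eta^*(n)=\frac{1-\delta}{2-\delta}\in[\tfrac13,\tfrac12)
\end{align*}

\emph{Step 2: parts (i) and (ii).} The right side of \eqref{eq:excess} is at least $(2-\delta)(\eta-\eta^*(n))A$. If $\eta>\eta^*(n)$, an optimal policy must therefore have $P=P^*$ and $A=0$. It is canonical by Lemma~\ref{lem:labels}.

If $\eta<\eta^*(n)$, some policy makes \eqref{eq:excess} negative. This difference does not involve $u$ and is continuous in the policy. After mixing in a small amount of uniformly random choice, we may assume that $P$ is strictly positive. The utility
\begin{align*}
u(x,\theta)=\log\frac{P(x\mid\theta)}{\phi(x)^\eta P_X(x)^{1-\eta}}
\end{align*}
makes $P$ the reduced optimum, so $W(n)>V$. Let $W_z$ and $V_z$ be the two values under utility $zu$, for $z\in[0,1]$. They are convex and Lipschitz in $z$, and both vanish at zero. At some $z\in(0,1)$ both are differentiable and $W'_z>V'_z$. Since $W_z-V_z$ is nonnegative everywhere, it is positive at this point. By the envelope theorem, every optimal policy there has $\E[u]=W'_z$, while the reduced optimum has $\E[u]=V'_z$. So equivalence breaks down for $zu$. This utility varies with the characteristic, since otherwise the two values would agree.

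\emph{Step 3: an upper bound on $\delta$.} Take two states, with probabilities $1-\varepsilon$ and $\varepsilon$, and let $x_0$ have $k$ copies. In the common state choose uniformly among the labels carrying $x_0$. This has $s_\theta=0$ and a uniform label law.

Suppose $J\geq3$, so $m\geq2$. In the rare state choose uniformly among those labels in $\{2,\ldots,J\}$ that do not carry $x_0$. The chosen characteristic reveals the state, so $S'=0$. In the rare state the label is uniform on $\{2,\ldots,J\}$, and $p(x)/\phi(x)=J/m$ for $x\neq x_0$. There are $m-1$ eligible labels with probability $m/J$ and $m$ otherwise. Hence, as $\varepsilon\to0$,
\begin{align*}
S=\varepsilon\left[\frac mJ\log\frac m{m-1}-\log\frac J{J-1}\right]
=\varepsilon\frac{\ell(m)-\ell(J)}J
\qquad
T=\varepsilon\frac{\ell(J)}J+o(\varepsilon)
\end{align*}
It follows that
\begin{align}\label{eq:delta-upper}
\delta\leq1-\frac{\ell(J)}{\ell(m)}=\frac{\gamma_*}{1+\gamma_*}
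\end{align}
which is the first inequality in part (iii). The resulting bound on $\eta^*(n)$ exceeds $1/(1+\ell(3))>0.45$ when $m\geq3$. When $m=2$ it is at least $\ell(4)/(\ell(4)+\ell(2))>0.45$. In particular $\delta<1/2$.

If $J=2$, always choose label $1$ in the rare state. Then $S=0$, $T=\varepsilon\log2+o(\varepsilon)$, and $S'=\frac12\varepsilon\log2+o(\varepsilon)$. So $\delta\leq1/2$.

\emph{Step 4: a lower bound on $\delta$.} Take any policy. Let $\pi_\theta$, $\pi_x$, and $\pi_{x\theta}$ be the laws of the label given the state, the chosen characteristic, and both. Put
\begin{align*}
d=I(a;\xi\mid\theta)+I(a;\theta\mid\xi)
\qquad
t=\E_\mu[r_\theta]
\qquad
L=2+\log J
\end{align*}
Lemma~\ref{lem:single} gives $I(a;\xi\mid\theta)\leq S$, and $I(a;\theta\mid\xi)\leq S'$ by the definition of $S'$. So $d\leq D$.

Let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ be the Hellinger metric. Its square is convex in each argument and is at most $\KL(q\Vert q')$. If $q\leq\Lambda q'$, then $\KL(q\Vert q')\leq(2+\log\Lambda)H^2(q,q')$ \citep[Lemma 7.23]{massart2007}. The triangle inequality through $\pi_{x\theta}$ gives $\sum_{x,\theta}P(x,\theta)H^2(\pi_\theta,\pi_x)\leq2d$. Also $P(x,\theta)\geq f\mu(\theta)r_\theta$. If $t>0$, every $\pi_x$ is defined and $\pi$ is an average of them, so
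\begin{align}\label{eq:overlap}
\E_\mu\bigl[r_\theta H^2(\pi_\theta,\pi)\bigr]
\leq\sum_x\E_\mu\bigl[r_\theta H^2(\pi_\theta,\pi_x)\bigr]
\leq\frac{2d}f
\end{align}

Suppose first that $t\geq1/(60L)$. Then $P_X(x)\geq tf\geq1/(60LJ)$, so $\pi_x\leq60LJ\pi$. By \eqref{eq:overlap} and the triangle inequality through $\pi_\theta$, we have $tH^2(\pi_x,\pi)\leq8d/f$ for every $x$. Therefore
\begin{align}\label{eq:large-overlap}
T\leq I(a;\xi)+I(a;\theta\mid\xi)
\leq\bigl[2+\log(60LJ)\bigr]\frac{480Ld}f+d
\leq\frac{C_1L^2}{f}D
\end{align}
for an absolute constant $C_1$. Since $\gamma_*/f=O(1/J)$, this gives $\gamma_*T\leq D$ for large $J$.

Suppose instead that $t<1/(60L)$. We have $K(\pi_\theta)\leq LH^2(\pi_\theta,\bar q)\leq2L[H^2(\pi_\theta,\pi)+K(\pi)]$. By \eqref{eq:overlap}, or trivially if $t=0$,
\begin{align}\label{eq:weighted}
\E_\mu[r_\theta K(\pi_\theta)]\leq\frac{4Ld}f+\frac{K(\pi)}{30}
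\end{align}
Moreover $\E_\mu[K(\pi_\theta)]=T+K(\pi)$. Inequality \eqref{eq:crude} implies $s_\theta\geq\gamma(1-2r_\theta)K(\pi_\theta)$. Averaging it and using \eqref{eq:weighted} gives, for every menu,
\begin{align}\label{eq:small-overlap}
T\leq\left(\frac1\gamma+\frac{8L}f\right)D
\end{align}
For large $J$, averaging \eqref{eq:sharp} in the same way gives
\begin{align*}
\gamma_*\bigl[T+K(\pi)\bigr]
\leq S-J^{-3/4}I(a;\xi\mid\theta)+\frac{120L\gamma_*}f\,d+\gamma_*K(\pi)
\end{align*}
The coefficient of $d$ is $O(L/J)$, which is eventually at most $J^{-3/4}$. Then $\gamma_*T\leq S+I(a;\theta\mid\xi)\leq D$.

Finally, $A\leq T+D$. Inequalities \eqref{eq:large-overlap} and \eqref{eq:small-overlap} show that $\delta>0$ for every menu. For $J$ above an absolute constant $J_0$, both cases give $\gamma_*T\leq D$, so $\delta\geq\gamma_*/(1+\gamma_*)$. This matches \eqref{eq:delta-upper} and proves the equality in part (iii).
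\end{proof}

For large menus the theorem gives
\begin{align*}
\frac12-\eta^*(n)=\frac{k}{8J(J-k)}\bigl(1+O(1/J)\bigr)
\end{align*}
A finite menu therefore extends the range of universal equivalence only slightly below $1/2$. For $J\geq J_0$, its composition matters only through the count of the rarest characteristic. The deviation that determines the threshold is simple: in a rare state, the agent never opens one particular label.

\section{Conclusion}

Label neutrality has behavioral content in this model. For $\eta\in(0,1]$ and a utility that varies with the characteristic, the unrestricted problem has the weighted-logit policy as its unique solution on all menus and full-support priors exactly when \eqref{eq:threshold} holds. Otherwise the agent may store information about the state in her choice of label, and on large menus the appropriate reduced form is the split problem \eqref{eq:split}. These conclusions concern the menu-based foundation of the weighted logit. They do not affect Engh's separate filtering-and-sorting foundation, which derives the reduced cost directly.

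One question about fixed menus remains open. The constant $J_0$ has not been made explicit, and for $3\leq J<J_0$ the proof places $\eta^*(n)$ between \eqref{eq:menu-formula} and $1/2$ without identifying it. I do not know whether \eqref{eq:menu-formula} is exact for every menu with at least three labels.

\end{document}
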